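\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\def\trace{\mathop{\mathrm{trace}}}
\def\diag{\mathop{\mathrm{diag}}}
\def\vol{\mathop{\mathrm{vol}}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{example}{\bf Example}

\begin{document}

\title{Zero-Delay Coding of Partially Observable Gauss-Markov Processes with a Finite-State Encoder: The Rate-Memory-Distortion Tradeoff under Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-delay coding of a partially observable multivariate Gauss-Markov process when the encoder cannot store the state of a Kalman filter. The encoder knows the time and the packets it has sent, and otherwise keeps one of $N$ states between samples. The source is a fixed detectable linear diffusion with nonsingular process noise, observed in white noise and sampled with period $\Delta$. We prove that, for all small $\Delta$ and all $N\ge1$, the least number of bits per sample that achieves mean squared error (MSE) $D$ equals $\Delta+N^{-2/k}$ up to factors that depend only on the model and on $D$. The integer $k$ is determined by $D_k<D<D_{k-1}$, where $D_k$ is the value of an explicit semidefinite program (SDP). The finitely many levels $D=D_k$ are excluded. The converse covers nonlinear, time-varying, randomized and event-triggered codes, and it is matched by a deterministic code with periodic prefix-free packets, for stable and unstable sources alike. Its main ingredient is a bound on the number of dimensions of a Gaussian sum that a finite-state machine can retain. As consequences, a time-varying finite-state filter for a stable source needs $\frac k2\log_2\frac1\Delta+O(1)$ bits of state, and the same tradeoff between rate and memory governs linear quadratic Gaussian (LQG) control.
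\end{abstract}

\section{Introduction}

The nonanticipative rate distortion function (NRDF) goes back to Gorbunov and Pinsker \cite{gorbunov}. Tatikonda {\it et al.} \cite{tatikonda} used it to bound the cost of control over a communication link, and Tanaka {\it et al.} \cite{tanaka17} expressed it as an SDP for fully observable Gauss-Markov sources.

Sources that the encoder sees only through noise were treated by Tanaka \cite{tanaka15} and by Kostina and Hassibi \cite{kostina}. Stavrou and Skoglund \cite{stavrou} characterized the corresponding indirect NRDF under hard MSE constraints and gave algorithms to compute it. Li and Kim \cite{likim} recently added side information at the decoder. In this theory the encoder may use its entire observation history. The realization in \cite{tanaka15,stavrou} summarizes that history by a pre-Kalman filter (pre-KF), whose output is a sufficient statistic, and then compresses the statistic.

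The pre-KF has a cost that the indirect NRDF does not record. For a fully observable Markov source, Witsenhausen \cite{witsenhausen} showed that a real-time encoder needs only the current sample and what it has already told the decoder. Under partial observation it must also hold evidence that it has gathered and not yet sent. When sampling is fast, each sample carries little evidence, and this private record has to be kept with high precision. Roundoff effects in filters, and their growth with the sampling rate, have long been analyzed for particular linear realizations \cite{mullis,williamson,middleton}. Such analyses do not say what the best nonlinear implementation can do.

This leaves three questions. How much memory does the sufficient statistic require? How much extra rate must an encoder with less memory spend? Which parts of a vector observation should it give up? We answer them for fast sampling, up to constant factors in the rate and in the number of states.

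\subsection{Contributions}

We fix a detectable linear diffusion with nonsingular process noise and $m$ outputs observed in white noise. We sample it with a small period $\Delta$ and work in the infinite time horizon. The encoder has $N$ private states and free access to the time and to its past packets. An SDP defines levels $D_0\ge D_1\ge\dots\ge D_m$, the last of which is the Kalman-Bucy error. Our results are the following.\\
{\bf (R1)} For $D_k<D<D_{k-1}$, the operational zero-delay rate is of order $\Delta+N^{-2/k}$ bits per sample, uniformly in $N$ and in small $\Delta$ (see Theorem \ref{th:main});\\
{\bf (R2)} A machine with $o(M^{k/2})$ states that reads $M$ standard Gaussian vectors in $\mathbb R^m$ explains at most $k-1+o(1)$ of the $m$ units of variance of their normalized sum (see Theorem \ref{th:machine});\\
{\bf (R3)} The order in {\bf (R1)} is attained by a deterministic encoder that runs $k$ scalar counters on a periodic schedule of directions and sends prefix-free packets at fixed times (see Proposition \ref{prop:ach});\\
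{\bf (R4)} For a stable source and $D_k<D<D_{k-1}$, the smallest time-varying finite-state filter with error $D$ has order $\Delta^{-k/2}$ states (see Corollary \ref{cor:filter});\\
{\bf (R5)} The law in {\bf (R1)} also holds for LQG control of a stabilizable plant by a controller that acts on the packets (see Corollary \ref{cor:control}).

\noindent{\it Comparison to prior art.} Inference with finite memory was developed by Hellman and Cover \cite{hellman}; see \cite{berg} for a survey. The closest precursors of {\bf (R2)} concern the coin problem. Braverman, Garg and Woodruff \cite{bgw} showed that approximating a sum of $M$ random signs takes $\Omega(\log M)$ bits. They used the explained variance as the measure of progress, as we do. Direct-sum versions appear in \cite{bgw,multipass}. Braverman, Garg and Zamir \cite{bgz} found that $M^{-1/3}$ is the bias below which polynomially many states become necessary. Related memory costs are studied in \cite{wu} for streaming mean estimation and in \cite{feng} for recursive prediction. The direct-sum bounds in \cite{bgw,multipass} determine the number of {\it bits} up to a constant factor, which leaves the exponent of $N$ open. For {\bf (R1)} we need the number of {\it states} up to a constant factor, for every number $k\le m$ of retained dimensions, against machines that choose those dimensions adaptively.

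The SDP is of the type derived by Le Ny, Feron and Dahleh \cite{leny} for sensor scheduling, and we use their time-averaging argument and their idea of fast periodic switching. In \cite{leny} the number of sensors is part of the model. Here it is a consequence of the limits on memory and rate. Our converse also uses the Bayesian Cram\'er-Rao method on path space, due to Bobrovsky and Zakai \cite{bobrovsky}. Bounding the trace of the Fisher information of a compressed observation follows Barnes {\it et al.} \cite{barnes}, who considered communication constraints.

{\bf Notation.} Random variables are in boldface, and ${\bf z}^t=({\bf z}_0,\dots,{\bf z}_t)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|{\bf v}\|_q=(\E|{\bf v}|^q)^{1/q}$ and $[\cdot]^+=\max\{0,\cdot\}$. The symbols $\succeq$ and $\succ$ refer to the positive semidefinite order. A matrix is {\it stable} if all its eigenvalues have negative real part.

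\section{Problem statement}

The hidden source is the $\mathbb R^p$-valued diffusion
\begin{align}
d{\bf x}(\tau)=F{\bf x}(\tau)\,d\tau+W^{1/2}d{\bf w}(\tau),\quad \tau\ge0,\label{source}
\end{align}
where ${\bf w}$ is a standard Brownian motion, ${\bf x}(0)\sim{\cal N}(0;\Sigma_0)$, and $W,\Sigma_0\succ0$. With ${\bf x}_t={\bf x}(t\Delta)$, the encoder observes
\begin{align}
{\bf z}_t=\sqrt\Delta\,C{\bf x}_t+{\bf n}_t,\quad t=0,1,\dots,\label{obs}
\end{align}
where $C\in\mathbb R^{m\times p}$ and ${\bf n}_t\sim{\cal N}(0;I_m)$. The variables ${\bf x}(0),{\bf w},{\bf n}_0,{\bf n}_1,\dots$ are independent. Equation \eqref{obs} is the whitened form of a sensor whose noise has fixed intensity, and hence variance proportional to $1/\Delta$ per sample. The pair $({\bf x}_t,{\bf z}_t)$ is the model of \cite{stavrou} with state matrix $e^{F\Delta}$ and process noise covariance $\Gamma_\Delta$, where
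\[
\Gamma_\tau\triangleq\int_0^\tau e^{F\sigma}We^{F\T\sigma}d\sigma .
\]

\paragraph*{System's operation} An {\it $N$-state code} consists of measurable maps
\begin{align}
\begin{split}
({\cal E}):&\quad({\bf m}_t,{\bf s}_t)=f_t({\bf m}^{t-1},{\bf s}_{t-1},{\bf z}_t),\\
({\cal D}):&\quad{\bf y}_t=g_t({\bf m}^t),
\end{split}\label{code}
\end{align}
with ${\bf s}_t\in\{1,\dots,N\}$ and ${\bf s}_{-1}=1$. The packet ${\bf m}_t$ is a binary string of length ${\bm\ell}_t$. It may be empty, so silence can carry information at no charge. The maps may also depend on a common random seed that is independent of the source and the noise.

\noindent{\it Distortion constraint.} Fix a matrix $L$ with $p$ columns and let $Q=L\T L$. The MSE is the case $L=I_p$. We require
\begin{align}
\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\E|L({\bf x}_t-{\bf y}_t)|^2\le D.\label{dist}
\end{align}
Throughout, $(F,C)$ and $(F,L)$ are assumed detectable. The second condition is automatic for the MSE.

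\noindent{\it Performance.} The quantity of interest is
\begin{align}
R^c_\Delta(D,N)\triangleq\inf\ \limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\E{\bm\ell}_t,\label{oper}
\end{align}
where the infimum is over $N$-state codes that satisfy \eqref{dist}. The {\it packet frequency} of a code is
\[
r\triangleq\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\mathbb P({\bm\ell}_t>0).
\]
It is at most the rate of the code.

For the application to control we also use a continuous-time version of \eqref{dist}. There ${\bf y}(\tau)$ is a function of $\tau$ and of the packets sent up to time $\tau$, and
\begin{align}
\limsup_{T\to\infty}\frac1T\int_0^T\E|L({\bf x}(\tau)-{\bf y}(\tau))|^2d\tau\le D.\label{distc}
\end{align}

\section{Characterization of the rate-memory-distortion tradeoff}

We first introduce the distortion levels at which the tradeoff changes.

\begin{definition}(Distortion levels)\label{def:levels}
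For $\kappa\in[0,m]$, let ${\cal S}_\kappa$ be the set of pairs $(\Omega,U)$ with $\Omega\succeq0$, $0\preceq U\preceq I_m$, $\trace(U)\le\kappa$ and
\begin{align}
\Omega F+F\T\Omega+\Omega W\Omega\preceq C\T UC.\label{ric}
\end{align}
With $\inf\emptyset=\infty$, define
\begin{align}
D_\kappa\triangleq\inf\{\trace(Q\Omega^{-1}):(\Omega,U)\in{\cal S}_\kappa,\ \Omega\succ0\}.\label{sdp}
\end{align}
\end{definition}

By Schur complements, \eqref{sdp} is an SDP. One minimizes $\trace(Z)$ subject to $\Omega\succ0$, the constraints on $U$, and
\[
\begin{bmatrix}Z&L\\L\T&\Omega\end{bmatrix}\succeq0,\quad
\begin{bmatrix}C\T UC-\Omega F-F\T\Omega&\Omega\\\Omega&W^{-1}\end{bmatrix}\succeq0.
\]
Let $\Sigma_*\succ0$ be the steady-state Kalman-Bucy error covariance, that is, the stabilizing solution of $F\Sigma_*+\Sigma_*F\T+W=\Sigma_*C\T C\Sigma_*$.

\begin{lemma}(Properties of the levels)\label{lem:levels}\\
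{\bf (1)} If $(\Omega,U)\in{\cal S}_\kappa$ and $\Omega\succ0$, put $\Sigma=\Omega^{-1}$, $K=\Sigma C\T$ and $\bar F=F-KUC$. Then $\bar F$ is stable and
\begin{align}
\bar F\Sigma+\Sigma\bar F\T+W+KUK\T\preceq0.\label{lyap}
\end{align}
{\bf (2)} $D_\kappa$ is convex, nonincreasing, and finite for $\kappa>0$. Moreover, $D_m=\trace(Q\Sigma_*)$ and $D_0=\lim_{\tau\to\infty}\trace(Q\Gamma_\tau)$. The latter is finite if and only if $F$ is stable.\\
{\bf (3)} If $Q\succ0$ and $C$ has full row rank, then $D_0>D_1>\dots>D_m$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:levels}.
\end{IEEEproof}

The next theorem is the main result of the paper.

\begin{theorem}(Rate-memory-distortion tradeoff)\label{th:main}\\
{\bf (1)} Let $k\in\{1,\dots,m\}$ and $D_k<D<D_{k-1}$. There are $c_-,c_+,\Delta_0>0$, depending only on $(F,W,\Sigma_0,C,L,D)$, such that for all $\Delta\le\Delta_0$ and all $N\ge1$,
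\begin{align}
c_-\big(\Delta+N^{-2/k}\big)\le R^c_\Delta(D,N)\le c_+\big(\Delta+N^{-2/k}\big).\label{main}
\end{align}
The lower bound holds for the packet frequency of every code that meets the distortion constraint. The upper bound is attained by a deterministic code that sends prefix-free packets at fixed periodic times.\\
{\bf (2)} If $D<D_m$, then for small $\Delta$ no code meets the distortion constraint.\\
Both statements hold with either \eqref{dist} or \eqref{distc}.
\end{theorem}

The proof is completed at the end of Section \ref{sec:ach}.

\begin{remark}(On Theorem \ref{th:main})
{\bf (1)} Solving \eqref{main} for $N$ shows that a rate of $R\le1$ bits per sample, with $R/\Delta$ above a large enough constant, calls for
\[
\log_2N=\frac k2\log_2\frac1R+O(1)
\]
bits of memory. Thus the memory is determined to within a bounded number of bits.
{\bf (2)} The indirect NRDF is a lower bound on the rate of prefix-free codes \cite[Lemma 1]{stavrou}. By \eqref{main} with $N$ large, it is $O(\Delta)$. An encoder with $N=o(\Delta^{-k/2})$ states therefore exceeds it by an unbounded factor.
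{\bf (3)} The term $N^{-2/k}$ is caused by partial observation. If ${\bf z}_t={\bf x}_t$, a one-state encoder can send the rounded prediction error a fixed number of times per unit of time. This achieves any $D>0$ at rate $O(\Delta)$.
\end{remark}

\section{What a finite-state machine retains about a Gaussian sum}

In this section we prove the inequality behind the converse. For ${\bf n}\sim{\cal N}(0;I_m)$ and $a>0$, let
\begin{align*}
\psi(a)&\triangleq\E\big([|{\bf n}|-a]^+\big)^2,\\
c_m&\triangleq m(m+2)(m+1)^mm^{m/2}.
\end{align*}
Note that $\psi(a)\to0$ as $a\to\infty$.

\begin{theorem}(Retained dimension)\label{th:machine}
Let ${\bf n}_1,\dots,{\bf n}_M$ be independent ${\cal N}(0;I_m)$ vectors with sum ${\bf S}$. Let ${\bf s}_0$ be constant and ${\bf s}_t=f_t({\bf s}_{t-1},{\bf n}_t)\in\{1,\dots,N\}$, for arbitrary measurable $f_t$. Then, for all $k\in\{1,\dots,m\}$ and $a>0$,
\begin{align}
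\frac{\|\E\{{\bf S}|{\bf s}_M\}\|_2}{\sqrt M}\le\sqrt{k-1+\psi(a)}+3\Big(\frac{c_ma^kN}{M^{k/2}}\Big)^{\frac1{k+2}}.\label{machine}
\end{align}
\end{theorem}

We construct a convex potential backward in time. Each state of the machine is allowed to remove a fixed volume from an epigraph. The volume count is modeled on the parabolic Aleksandrov-Bakelman-Pucci estimate of Krylov \cite{krylov}, although no result of that theory is used. We need two classical facts on convex bodies in $\mathbb R^d$ \cite{schneider}.
\begin{itemize}
\item (Minkowski-Radon) If ${\cal C}$ has centroid $0$, then ${\cal C}\subset-d\,{\cal C}$.
\item (John) If ${\cal C}=-{\cal C}$, there is an ellipsoid ${\cal A}$ centered at $0$ with ${\cal A}\subset{\cal C}\subset\sqrt d\,{\cal A}$.
\end{itemize}

Let ${\cal B}\subset\mathbb R^m$ be the closed ball of radius $\rho>0$ around $0$. For a continuous convex function $G$ on ${\cal B}$, define
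\[
\Phi_G(x)\triangleq\min_{u\in{\cal B}}\{|x-u|^2+G(u)\},\quad x\in\mathbb R^m.
\]
This function is convex in $x$, being a partial minimum of a jointly convex function. It is also nondecreasing in $G$.

\begin{lemma}(One state, one step)\label{lem:step}
Let $V=c_m(a/\rho)^k\vol({\cal B})$. For every such $G$ and every $\mu\in\mathbb R^m$, there is an affine function $\Lambda$ with $\int_{\cal B}[\Lambda-G]^+=V$ and
\begin{align}
\E\,\Phi_G(\mu+{\bf n})\le\Phi_\Lambda(\mu)+k-1+\psi(a).\label{step}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $v\in{\cal B}$ let $\Lambda_v(u)=2(\mu-v)\T u+\gamma(v)$, where $\gamma(v)$ is chosen so that $\int_{\cal B}[\Lambda_v-G]^+=V$. The integral is continuous in $(v,\gamma)$. As $\gamma$ grows, it increases from $0$ to $\infty$, strictly once it is positive. Hence $\gamma(v)$ is unique and continuous in $v$. The map
\[
v\mapsto\frac1V\int_{\cal B}u\,[\Lambda_v(u)-G(u)]^+du
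\]
is then continuous from ${\cal B}$ to ${\cal B}$, and by Brouwer's theorem it has a fixed point $v$. Put $\Lambda=\Lambda_v$, $q=\Lambda-G$ and $\beta=|\mu-v|^2+\Lambda(v)$. Expanding squares gives
\begin{align*}
|\mu-u|^2+\Lambda(u)&=\beta+|u-v|^2,\\
|\mu+{\bf n}-u|^2+G(u)&=\beta+2(\mu-v)\T{\bf n}\\
&\quad+|{\bf n}-(u-v)|^2-q(u).
\end{align*}
So $\Phi_\Lambda(\mu)=\beta$, and \eqref{step} is equivalent to
\begin{align}
\E\min_{u\in{\cal B}}\{|{\bf n}-(u-v)|^2-q(u)\}\le k-1+\psi(a).\label{step2}
\end{align}
If $q(v)\ge m$, the choice $u=v$ proves \eqref{step2}. Assume now that $q(v)<m$.

Since $q$ is concave, ${\cal C}=\{(u,\lambda):u\in{\cal B},\,0\le\lambda\le q(u)\}$ is a convex body in $\mathbb R^{m+1}$ of volume $V$. By the choice of $v$, its centroid is $(v,\lambda_0)$ for some $\lambda_0\le q(v)$. Apply the Minkowski-Radon inclusion to ${\cal C}-(v,\lambda_0)$. Projecting on the last coordinate gives
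\[
\max q\le(m+2)\lambda_0\le m(m+2).
\]
Projecting on the first $m$ coordinates gives ${\cal K}\subset-(m+1){\cal K}$, where ${\cal K}=\{u\in{\cal B}:q(u)\ge0\}-v$. As $0\in{\cal K}$, it follows that ${\cal K}\subset(m+1)({\cal K}\cap-{\cal K})$. John's theorem now provides a centered ellipsoid ${\cal A}$ with
\[
{\cal A}\subset{\cal K}\subset(m+1)\sqrt m\,{\cal A}.
\]
Its semi-axes satisfy $\rho\ge a_1\ge\dots\ge a_m$, because $v+{\cal A}\subset{\cal B}$. Therefore
\[
V\le\max q\cdot\vol({\cal K})\le c_m\vol({\cal A})\le c_m\Big(\frac{a_{m-k+1}}\rho\Big)^k\vol({\cal B}),
\]
that is, $a_{m-k+1}\ge a$. Thus ${\cal K}$ contains the centered disc of radius $a$ in some subspace of dimension $m-k+1$. Let $u-v$ be the point of this disc nearest to ${\bf n}$. Then $q(u)\ge0$. The component of ${\bf n}-(u-v)$ orthogonal to the subspace has second moment $k-1$, and the other component has norm at most $[|{\bf n}|-a]^+$. This proves \eqref{step2}.
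\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:machine}]
Let ${\bm\mu}_t=\E\{{\bf n}_1+\dots+{\bf n}_t|{\bf s}_t\}$, with ${\bm\mu}_0=0$. This vector takes at most $N$ values. Since ${\bf s}_{t+1}$ is a function of $({\bf s}_t,{\bf n}_{t+1})$,
\begin{align}
{\bm\mu}_{t+1}=\E\{{\bm\mu}_t+{\bf n}_{t+1}|{\bf s}_{t+1}\}.\label{rec}
\end{align}
Set $G_M=0$. For $t=M-1,\dots,0$, apply Lemma \ref{lem:step} to $G_{t+1}$ and to each value of ${\bm\mu}_t$. Let $G_t$ be the maximum of $G_{t+1}$ and the resulting affine functions. Then $G_t$ is continuous and convex, and $\int_{\cal B}(G_t-G_{t+1})\le NV$. By \eqref{rec}, Jensen's inequality and \eqref{step},
\begin{align*}
\E\Phi_{G_{t+1}}({\bm\mu}_{t+1})&\le\E\Phi_{G_{t+1}}({\bm\mu}_t+{\bf n}_{t+1})\\
&\le\E\Phi_{G_t}({\bm\mu}_t)+k-1+\psi(a).
\end{align*}
At the final time, $\Phi_{G_M}(x)=([|x|-\rho]^+)^2$. At the initial time, the minimum of $G_0$ is at most its average over ${\cal B}$, so
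\[
\Phi_{G_0}(0)\le\rho^2+\min G_0\le\rho^2+c_mMN(a/\rho)^k.
\]
Take $\rho^{k+2}=c_ma^kMN$, so that the right side is $2\rho^2$. Summing over $t$ and using the triangle inequality, we obtain
\[
\|{\bm\mu}_M\|_2\le\rho+\sqrt{M(k-1+\psi(a))+2\rho^2},
\]
which implies \eqref{machine}.
\end{IEEEproof}

\begin{remark}(On Theorem \ref{th:machine})
If a common mean is added to the inputs, then $\E\{{\bf S}|{\bf s}_M\}$ is the score of ${\bf s}_M$ at mean zero. Hence \eqref{machine} bounds the trace of the Fisher information held in memory. For $m=k=1$, the term $(MN)^{1/3}$ in the bound on $\|{\bm\mu}_M\|_2$ shows the exponent $1/3$ known from \cite{bgz}.
\end{remark}

\section{The lower bound on \eqref{oper}}

The first result of this section carries Theorem \ref{th:machine} over to the tracking problem.

\begin{proposition}(Converse for small memory)\label{prop:conv}
Let $k\in\{1,\dots,m\}$ and $D<D_{k-1}$. There is $\delta\in(0,1)$, depending only on the model and $D$, with the following property. If an $N$-state code with packet frequency $r$ satisfies
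\begin{align}
M\Delta\le\delta,\qquad Mr\le\delta,\qquad N\le\delta M^{k/2}\label{small}
\end{align}
for some integer $M\ge1$, then it meets neither \eqref{dist} nor \eqref{distc}. This remains true if the reproduction may also depend on the current state of the encoder.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:conv}.
\end{IEEEproof}

The second result accounts for the term $\Delta$ in \eqref{main}. It does not follow from the NRDF, because silence is free in our model.

\begin{proposition}(Converse for arbitrary memory)\label{prop:floor}
For $D<D_0$ there is $c>0$ such that, for all $\Delta\le1$, every code meeting \eqref{dist} or \eqref{distc} has $r\ge c\Delta$.
\end{proposition}
\begin{IEEEproof}
By Lemma \ref{lem:levels}, there are finite $T,H$ such that
\[
D'\triangleq\E\min\{|L{\bm\omega}|^2,H\}>D,\qquad{\bm\omega}\sim{\cal N}(0;\Gamma_T).
\]
For $\tau\ge T$, write ${\bf x}(\tau)=e^{FT}{\bf x}(\tau-T)+{\bm\omega}$, where ${\bm\omega}$ is independent of the seed and of everything up to time $\tau-T$. Let ${\bf y}'$ be the reproduction at time $\tau$ that results if all packets in $(\tau-T,\tau]$ are replaced by empty ones. By Anderson's inequality \cite{anderson}, a shift cannot increase the probability that a centered Gaussian vector lies in a centered ball. Hence $\E\min\{|L({\bf x}(\tau)-{\bf y}')|^2,H\}\ge D'$. The distortion at time $\tau$ is therefore at least
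\[
D'-H\,\mathbb P\big(\text{some packet in }(\tau-T,\tau]\text{ is nonempty}\big).
\]
Averaging over time gives $D\ge D'-Hr(T/\Delta+1)$.
\end{IEEEproof}

\section{An order-optimal realization}\label{sec:ach}

The encoder is built from a scalar counter that approximates a sum of $M$ noisy inputs with $O(\sqrt M)$ states. For unstable sources the counter must stay accurate for inputs of any size, so it cannot simply saturate.

\begin{lemma}(A finite-state counter)\label{lem:counter}
Let $\eps\in(0,1)$ and $M\ge1$. There is a deterministic time-varying machine that reads $M$ real inputs, keeps one of at most $7\sqrt M/\eps^2$ states between inputs, and outputs $\widehat{\bf S}\in\eps\sqrt M\,\mathbb Z$ on reading the last one. It has the following property. Suppose that the inputs are ${\bf v}_t=\vartheta_t+{\bf n}_t$, with independent ${\bf n}_t\sim{\cal N}(0;1)$ and constants satisfying
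\[
\max_t|\vartheta_t|\le\Theta,\qquad\max_{t,t'}|\vartheta_t-\vartheta_{t'}|\le\eps\Theta.
\]
Then ${\bf d}=\widehat{\bf S}-\sum_t{\bf v}_t$ satisfies, for an absolute constant $c$,
\begin{align}
\|{\bf d}\|_4\le c\eps(\sqrt M+M\Theta),\qquad|\E{\bf d}|\le c\eps M\Theta.\label{counter}
\end{align}
The machine does not depend on $\Theta$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:counter}.
\end{IEEEproof}

Next we describe the code. Let $D>D_k$ with $k\ge1$. Choose $(\Omega,U)\in{\cal S}_k$ with $\Omega\succ0$ and $\trace(Q\Omega^{-1})<D$. Define $\Sigma,K,\bar F$ as in Lemma \ref{lem:levels}, and write $U=\sum_{i=1}^mu_ib_ib_i\T$ with orthonormal $b_i$.

{\it Schedule.} Fix $\eps\in(0,1)$ and let $J=\lceil1/\eps\rceil$. A {\it block} consists of $M$ samples. A {\it frame} consists of $J$ blocks and lasts $h=JM\Delta$. We require $h\le\eps^2$. List each direction $b_i$ consecutively $\lfloor Ju_i\rfloor$ times, and deal the list cyclically to the $J$ blocks. Since $u_i\le1$ and $\sum_iu_i\le k$, each block receives at most $k$ directions, all distinct. The same assignment is used in every frame.

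{\it Reproduction.} At the start of frame $j$ both terminals know a vector $\widehat{\bf x}_j$, which is a function of the past packets, with $\widehat{\bf x}_0=0$. For $jh\le\tau<(j+1)h$ the decoder outputs ${\bf y}(\tau)=e^{F(\tau-jh)}\widehat{\bf x}_j$, and ${\bf y}_t={\bf y}(t\Delta)$.

{\it Encoding.} For each direction $b_i$ of the current block, the encoder runs the counter on the inputs $b_i\T({\bf z}_t-\sqrt\Delta C{\bf y}_t)$. At the last sample of the block it sends the integers $\widehat{\bf S}/(\eps\sqrt M)$, each as a sign bit followed by a unary codeword.

{\it Update.} With the sum taken over all counters of frame $j$,
\begin{align}
\widehat{\bf x}_{j+1}=e^{Fh}\widehat{\bf x}_j+\sqrt\Delta\,K\sum b_i\widehat{\bf S}.\label{update}
\end{align}

\begin{proposition}(Performance of the code)\label{prop:ach}
For every sufficiently small $\eps$ there are $c_1,c_2$, independent of $M$ and $\Delta$, such that the following holds whenever $JM\Delta\le\eps^2$. The code meets \eqref{dist} and \eqref{distc}, and $\sup_\tau\E|{\bf x}(\tau)-{\bf y}(\tau)|^2<\infty$. Its rate is at most $c_1/M$. It uses at most $c_2M^{k/2}$ states, and one state if $M=1$.
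\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:ach}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
{\bf (1)} Consider a code that meets the distortion constraint, and apply Proposition \ref{prop:conv} with $M=\lceil(N/\delta)^{2/k}\rceil$. The third condition in \eqref{small} holds, so one of the first two fails. Thus
\begin{align}
\max\{\Delta,r\}>\delta/M\ge\tfrac12\delta^{1+2/k}N^{-2/k}.\label{either}
\end{align}
Proposition \ref{prop:floor} gives $r\ge c\Delta$, and the lower bound follows.

For the upper bound, fix $\eps$ as in Proposition \ref{prop:ach} and let $\Delta_0=\eps^2/J$. Take the largest $M$ such that $JM\Delta\le\eps^2$ and either $M=1$ or $c_2M^{k/2}\le N$. Then $M+1$ violates one of these two requirements, so
\[
\frac1M\le\frac2{M+1}\le2\max\Big\{\frac{J\Delta}{\eps^2},\Big(\frac{c_2}N\Big)^{2/k}\Big\}.
\]
{\bf (2)} This is shown at the end of Appendix \ref{app:conv}.
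\end{IEEEproof}

\section{Finite-state filtering and control}

An {\it $N$-state filter} is a recursion ${\bf s}_t=f_t({\bf s}_{t-1},{\bf z}_t)\in\{1,\dots,N\}$ with output ${\bf y}_t=g_t({\bf s}_t)$. There are no packets, so all storage except the clock is counted.

\begin{corollary}(Number of bits in a finite-state filter)\label{cor:filter}
Let $F$ be stable, $k\in\{1,\dots,m\}$ and $D_k<D<D_{k-1}$. The least $N$ for which an $N$-state filter meets \eqref{dist} satisfies
\[
\log_2N=\frac k2\log_2\frac1\Delta+O(1)\quad\text{as }\Delta\to0.
\]
\end{corollary}
\begin{IEEEproof}
A filter is a code with $r=0$ whose reproduction depends on the current state. Hence \eqref{either} applies and gives the lower bound. The upper bound is proved at the end of Appendix \ref{app:ach}.
\end{IEEEproof}

In particular, for the MSE and $C$ of full row rank, errors close to the Kalman-Bucy error require $\frac m2\log_2\frac1\Delta+O(1)$ bits. The coefficient depends on the number of outputs and not on the dimension of the state.

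Now add a term $B{\bf u}(\tau)d\tau$ to \eqref{source}, with $(F,B)$ stabilizable. The encoder is as in \eqref{code}, and ${\bf u}(\tau)$ is a function of $\tau$ and of the packets sent up to time $\tau$. We require $\sup_\tau\E|{\bf x}(\tau)|^2<\infty$. For a given $Q_0\succ0$, the cost is
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E\{{\bf x}\T Q_0{\bf x}+|{\bf u}|^2\}\,d\tau .
\]
Let $P$ be the stabilizing solution of $F\T P+PF+Q_0=PBB\T P$, and compute the levels $D_k$ with $L=B\T P$. The pair $(F,L)$ is detectable because $F-BL$ is stable.

\begin{corollary}(Rate-memory-cost tradeoff)\label{cor:control}
Let $k\in\{1,\dots,m\}$ and $D_k<D<D_{k-1}$. For all small $\Delta$ and all $N\ge1$, the least rate at which an $N$-state encoder achieves cost at most $\trace(PW)+D$ satisfies the bounds \eqref{main}.
\end{corollary}
\begin{IEEEproof}
By It\^o's formula for ${\bf x}\T P{\bf x}$, the cost equals $\trace(PW)$ plus the upper time average of $\E|{\bf u}+L{\bf x}|^2$. Write ${\bf x}={\bf x}^0+{\bf x}^u$, where ${\bf x}^0$ solves \eqref{source} and ${\bf x}^u$ is the response to the control. Since ${\bf x}^u(t\Delta)$ is a function of ${\bf m}^{t-1}$, the encoder can add or subtract its contribution to ${\bf z}_t$ without using any state. So the $N$-state encoders of the controlled and uncontrolled systems correspond to each other.

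Any controller yields the estimate $-{\bf u}-L{\bf x}^u$ of $L{\bf x}^0$, with error ${\bf u}+L{\bf x}$. Projecting this estimate on the range of $L$ does not increase the error. Hence the lower bound of Theorem \ref{th:main} under \eqref{distc} applies.

Conversely, apply the code of Section \ref{sec:ach} to ${\bf x}^0$ and set ${\bf u}=-L({\bf y}+{\bf x}^u)$. Then ${\bf u}+L{\bf x}=L({\bf x}^0-{\bf y})$, and the drift of ${\bf x}$ is $(F-BL){\bf x}+BL({\bf x}^0-{\bf y})$. Proposition \ref{prop:ach} gives both the cost and the bound on the second moment.
\end{IEEEproof}

\begin{example}(Waterfilling of the counters)
Let $m=p$, $F=0$, $C=L=I_p$ and $W=\diag(w_1,\dots,w_p)$. The convex program \eqref{sdp} is invariant under sign changes of the coordinates, so diagonal matrices suffice. Then \eqref{ric} reads $w_i\Omega_{ii}^2\le u_i$, and the Karush-Kuhn-Tucker conditions give
\[
D_k=\sum_{i=1}^p\sqrt{w_i/u_i},\qquad u_i=\min\{1,\theta w_i^{1/3}\},
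\]
where $\theta$ is chosen so that $\sum_iu_i=k$. Coordinate $i$ occupies a counter for a fraction $u_i$ of the time. For $W=I_p$ we get $D_k=p\sqrt{p/k}$. Thus $k=\lceil p^3/D^2\rceil$ whenever $D>p$ and $p^3/D^2$ is not an integer. For $p=3$, the rate has the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
\hline
Distortion & $k$ & Order of $R^c_\Delta(D,N)$\\\hline
$D>3\sqrt3$ & $1$ & $\Delta+N^{-2}$\\
$3\sqrt{3/2}<D<3\sqrt3$ & $2$ & $\Delta+N^{-1}$\\
$3<D<3\sqrt{3/2}$ & $3$ & $\Delta+N^{-2/3}$\\\hline
\end{tabular}
\end{center}
\end{example}

\section{Conclusions and Open Problems}

For fast-sampled partially observable Gauss-Markov processes, we determined up to constant factors how the zero-delay rate depends on the memory of the encoder, at all distortions between $D_m$ and $D_0$ other than the levels $D_k$. At rate $R$, each $\frac12\log_2\frac1R$ bits of memory are worth one scalar sensor that can be pointed in any direction, and an SDP says where to point the sensors.

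We did not determine the best constants in \eqref{main}, and our constants deteriorate as $D$ approaches a level. The behavior at $D=D_k$ is open. So is the tradeoff for singular process noise, which both our converse and our stability analysis exclude.

\appendices

\section{Proof of Lemma \ref{lem:levels}}\label{app:levels}

{\bf (1)} Multiplying \eqref{ric} by $\Sigma$ on both sides gives \eqref{lyap}. Since $\Sigma,W\succ0$, Lyapunov's theorem shows that $\bar F$ is stable.

{\bf (2)} The constraints are jointly convex in $(\Omega,U,\kappa)$ and the objective is convex. So $D_\kappa$ is convex, and it is clearly nonincreasing. For $\lambda\in(0,1]$ the pair $(\lambda\Sigma_*^{-1},\lambda I_m)$ lies in ${\cal S}_{\lambda m}$. This gives finiteness and $D_m\le\trace(Q\Sigma_*)$.

Any feasible $\Omega\succ0$ stays feasible with $U=I_m$. With $\bar F=F-KC$ we have
\[
\bar F\Sigma_*+\Sigma_*\bar F\T+W+KK\T=(\Sigma-\Sigma_*)C\T C(\Sigma-\Sigma_*)\succeq0.
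\]
Subtracting this from \eqref{lyap} and using the stability of $\bar F$ gives $\Sigma\succeq\Sigma_*$. Hence $D_m=\trace(Q\Sigma_*)$.

Let $\kappa=0$, so that $U=0$ and $\bar F=F$. If $F$ is stable, then \eqref{lyap} implies $\Sigma\succeq\Gamma_\infty$, and $\Gamma_\infty^{-1}$ is feasible. If $F$ is not stable, then $D_0=\infty$ by {\bf (1)}. In that case $F$ has an eigenvector $v$ whose eigenvalue has nonnegative real part, and $Lv\ne0$ by detectability. So $\int_0^\infty|Le^{F\sigma}v|^2d\sigma=\infty$, and $W\succ0$ gives $\trace(Q\Gamma_\tau)\to\infty$.

{\bf (3)} Suppose $D_{m-1}=D_m$. Along a minimizing sequence for $D_{m-1}$ we have $\Sigma\succeq\Sigma_*$ and $\trace(Q(\Sigma-\Sigma_*))\to0$, so $\Sigma\to\Sigma_*$. By \eqref{ric}, a limit point $U$ satisfies $C\T C\preceq C\T UC$. Since $C$ has full row rank, $U=I_m$, which contradicts $\trace(U)\le m-1$. Thus $D_{m-1}>D_m$, and convexity gives the other inequalities.

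\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

Fix $\eps\in(0,1)$ and a code that satisfies \eqref{small}. In Steps 1--3, $\delta$ is taken small enough in terms of $\eps$ and the model. In this appendix $h=M\Delta$, and block $j$ consists of the samples $jM,\dots,jM+M-1$.

{\it Step 1: Information per block.} Let $E_j$ be the event that some packet in block $j$ is nonempty. On $E_j$, let ${\bf o}_j$ be the list of all observations in the block. Off $E_j$, let ${\bf o}_j$ be the state of the encoder at the end of the block. By induction, the seed and ${\bf o}^j$ determine all packets up to the end of block $j$, and the state at that time.

Let ${\cal G}_j$ be the $\sigma$-field generated by the whole path ${\bf x}(\cdot)$, the seed and ${\bf o}^j$, for $j\ge-1$. Let ${\bf S}_j$ be the sum of the ${\bf n}_t$ in block $j$, and define
\[
{\bf Y}_j=\E\{{\bf S}_j|{\cal G}_j\},\qquad U_j=\tfrac1M\E\{{\bf Y}_j{\bf Y}_j\T\}.
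\]
Then $0\preceq U_j\preceq I_m$.

Given ${\cal G}_{j-1}$, the noise vectors of block $j$ are independent and standard. Add to the encoder an absorbing state, entered at the first nonempty packet of the block. The result is a machine with $N+1\le2N$ states driven by these vectors. Off $E_j$, the vector ${\bf Y}_j$ is the conditional mean of ${\bf S}_j$ given the last state of this machine. On $E_j$ it equals ${\bf S}_j$, and $\E|{\bf S}_j|^4\le(m+1)^2M^2$. Theorem \ref{th:machine} and the Cauchy-Schwarz inequality give
\begin{align*}
\trace(U_j)\le{}&\Big(\sqrt{k-1+\psi(a)}+3(2c_ma^k\delta)^{\frac1{k+2}}\Big)^2\\
&+(m+1)\sqrt{\mathbb P(E_j)}.
\end{align*}
The upper time average of $\sqrt{\mathbb P(E_j)}$ is at most $\sqrt{Mr}\le\sqrt\delta$. Choosing first $a$ large and then $\delta$ small, we obtain
\begin{align}
\limsup_{n\to\infty}\frac1{n+1}\sum_{j=0}^n\trace(U_j)\le k-1+\eps.\label{trU}
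\end{align}
Put $U(\sigma)=U_j$ for $jh\le\sigma<(j+1)h$.

{\it Step 2: A Cram\'er-Rao bound.} Fix $\tau\ge0$, and let $t=\lfloor\tau/\Delta\rfloor$ and $j=\lfloor\tau/h\rfloor$. Let ${\bf y}$ be any function of the seed, ${\bf m}^t$ and ${\bf s}_t$. For a deterministic Lipschitz path $\eta:[0,\tau]\to\mathbb R^p$, define
\begin{align*}
{\bm\zeta}={}&\eta(0)\T\Sigma_0^{-1}{\bf x}(0)+\int_0^\tau(\dot\eta-F\eta)\T W^{-1/2}d{\bf w}\\
&-\sqrt\Delta\sum_{l=0}^t\big(C\eta(l\Delta)\big)\T{\bf n}_l.
\end{align*}
By variation of constants, $\E\{{\bm\zeta}{\bf x}(\sigma)\}=\eta(\sigma)$ for $\sigma\le\tau$. Hence $\E\{{\bm\zeta}{\bf z}_l\}=0$ for $l\le t$. By joint Gaussianity, ${\bm\zeta}$ is independent of ${\bf z}^t$ and the seed, and thus of ${\bf y}$.

Let ${\cal H}$ be generated by ${\cal G}_{j-1}$ and ${\bf n}_{jM},\dots,{\bf n}_t$. The error ${\bf e}={\bf x}(\tau)-{\bf y}$ is ${\cal H}$-measurable. For every $v\in\mathbb R^p$ with $\|v\T{\bf e}\|_2<\infty$, it follows that
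\begin{align}
v\T\eta(\tau)=\E\{{\bm\zeta}\,v\T{\bf e}\}\le\|v\T{\bf e}\|_2\,\|\E\{{\bm\zeta}|{\cal H}\}\|_2.\label{cr}
\end{align}

We bound the last factor. The sum of the first two terms of ${\bm\zeta}$ is ${\cal G}_{-1}$-measurable and has variance
\[
{\cal I}(\eta)\triangleq\eta(0)\T\Sigma_0^{-1}\eta(0)+\int_0^\tau|W^{-1/2}(\dot\eta-F\eta)|^2d\sigma.
\]
Split the remaining term by blocks as $-({\bm\zeta}_0+\dots+{\bm\zeta}_j)$. For $i<j$ we have $\E\{{\bm\zeta}_i|{\cal H}\}=\E\{{\bm\zeta}_i|{\cal G}_i\}$. Indeed, ${\cal H}$ lies between ${\cal G}_i$ and the $\sigma$-field generated by ${\cal G}_i$ and the noise after block $i$, and that noise is independent of $({\cal G}_i,{\bm\zeta}_i)$. Also $\E\{{\bm\zeta}_i|{\cal G}_{i-1}\}=0$ for $i\le j$. The terms are therefore orthogonal, and
\[
\|\E\{{\bm\zeta}|{\cal H}\}\|_2^2={\cal I}(\eta)+\sum_{i<j}\|\E\{{\bm\zeta}_i|{\cal G}_i\}\|_2^2+\|{\bm\zeta}_j\|_2^2.
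\]
Let $\gamma_i$ be the integral of $|\dot\eta|^2$ over $[ih,(i+1)h]\cap[0,\tau]$. On this interval $\eta$ varies by at most $\sqrt{h\gamma_i}$. For $i<j$ and any $\sigma$ in the interval, comparing ${\bm\zeta}_i$ with $\sqrt\Delta(C\eta(\sigma))\T{\bf S}_i$ gives
\[
\|\E\{{\bm\zeta}_i|{\cal G}_i\}\|_2\le\sqrt h\,|U_i^{1/2}C\eta(\sigma)|+h\|C\|\sqrt{\gamma_i}.
\]
Square this using $(\alpha+\beta)^2\le(1+h)\alpha^2+(1+1/h)\beta^2$, and average over $\sigma$. As $h\le1$,
\begin{align*}
\|\E\{{\bm\zeta}_i|{\cal G}_i\}\|_2^2&\le(1+h)\int_{ih}^{(i+1)h}\eta\T C\T UC\eta\,d\sigma\\
&\quad+2h\|C\|^2\gamma_i.
\end{align*}
For the last block, $\|{\bm\zeta}_j\|_2^2\le2h\|C\|^2(|\eta(\tau)|^2+\gamma_j)$. Finally,
\[
\sum_i\gamma_i\le2\|W\|{\cal I}(\eta)+2\|F\|^2\int_0^\tau|\eta|^2d\sigma.
\]
Since $h\le\delta$ is small, these bounds combine into
\begin{align}
\frac{\|\E\{{\bm\zeta}|{\cal H}\}\|_2^2}{1+\eps}\le{}&{\cal I}(\eta)+\eps|\eta(\tau)|^2\nonumber\\
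&+\int_0^\tau\eta\T(C\T UC+\eps I_p)\eta\,d\sigma.\label{energy}
\end{align}

{\it Step 3: A Riccati equation and its time average.} Let $\Omega(0)=\Sigma_0^{-1}$ and
\begin{align}
\dot\Omega=-\Omega F-F\T\Omega-\Omega W\Omega+C\T U(\sigma)C+\eps I_p.\label{ode}
\end{align}
This is the information form of a Kalman-Bucy covariance equation, so $\Omega(\sigma)\succ0$ exists for all $\sigma$. Taking traces, the quadratic term contributes at most $-\lambda_{\min}(W)(\trace\Omega)^2/p$, while the other terms grow at most linearly in $\trace\Omega$. Hence $\Omega$ and $\dot\Omega$ are bounded by a constant that depends only on the model.

Let $\eta$ solve $\dot\eta=(F+W\Omega)\eta$ with $\eta(\tau)=(\Omega(\tau)+\eps I_p)^{-1}v$. By \eqref{ode},
\[
\frac{d}{d\sigma}\eta\T\Omega\eta=|W^{-1/2}(\dot\eta-F\eta)|^2+\eta\T(C\T UC+\eps I_p)\eta.
\]
So the right side of \eqref{energy} equals $v\T(\Omega(\tau)+\eps I_p)^{-1}v$. Substituting in \eqref{cr} and summing over the rows $v\T$ of $L$, we get
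\begin{align}
(1+\eps)\,\E|L{\bf e}|^2\ge\trace\big(Q(\Omega(\tau)+\eps I_p)^{-1}\big).\label{point}
\end{align}

We now average as in \cite{leny}. Let $\bar\Omega_T,\bar U_T$ be the averages of $\Omega,U$ over $[0,T]$, with $T=(n+1)\Delta$. Since $\dot\Omega$ is bounded and $\Delta\le\delta$, we have $\Omega(t\Delta)\preceq\Omega(\sigma)+\eps I_p$ for $t\Delta\le\sigma\le(t+1)\Delta$. By \eqref{point} and convexity, the finite-horizon averages in \eqref{dist} and \eqref{distc} are both at least
\[
(1+\eps)^{-1}\trace\big(Q(\bar\Omega_T+2\eps I_p)^{-1}\big).
\]
Averaging \eqref{ode} and using the matrix convexity of $\Omega\mapsto\Omega W\Omega$ gives
\begin{align*}
&\bar\Omega_TF+F\T\bar\Omega_T+\bar\Omega_TW\bar\Omega_T\\
&\qquad\preceq C\T\bar U_TC+\eps I_p+\Sigma_0^{-1}/T.
\end{align*}

{\it Step 4: Passing to the limit.} Suppose that the proposition is false. Then for every $\eps$ there is a code with distortion at most $D$ to which Steps 1--3 apply. The pairs $(\bar\Omega_T,\bar U_T)$ are uniformly bounded. Take a limit point as $T\to\infty$, and then a limit point as $\eps\to0$. By \eqref{trU} and the last two displays, we obtain $(\Omega,U)\in{\cal S}_{k-1}$ such that
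\begin{align}
\trace\big(Q(\Omega')^{-1}\big)\le D\quad\text{for every }\Omega'\succ\Omega.\label{lim}
\end{align}

We claim that ${\cal S}_{k-1}$ contains a pair $(\Omega_1,U_1)$ with $\Omega_1\succ0$. By Lemma \ref{lem:levels}, this is so if $k\ge2$ or if $F$ is stable. In the remaining case $U=0$, and $Fv=\lambda v$ for a unit vector $v\in\mathbb C^p$ with $\mathrm{Re}\,\lambda\ge0$. Evaluating \eqref{ric} at $v$ gives $\Omega v=0$. Then \eqref{lim} with $\Omega'=\Omega+\theta I_p$ gives $|Lv|^2\le\theta D$ for all $\theta>0$. This contradicts the detectability of $(F,L)$, and the claim follows.

For $\theta\in(0,1)$, the pair $(1-\theta)(\Omega,U)+\theta(\Omega_1,U_1)$ is feasible in \eqref{sdp}. Its first component has the form $(1-\theta)\Omega'$ with $\Omega'\succ\Omega$. So \eqref{lim} gives $D_{k-1}\le D/(1-\theta)$. Letting $\theta\to0$ contradicts $D<D_{k-1}$. This completes the proof.

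{\it Proof of Theorem \ref{th:main}, {\bf (2)}.} Take $M=1$ and replace \eqref{trU} by $\trace(U_j)\le m$, which holds for every code. Steps 2--4 then use only that $\Delta$ is small, and they apply with $m$ in place of $k-1$.

\section{Proof of Lemma \ref{lem:counter}}\label{app:counter}

Let $\langle v\rangle_\lambda$ denote $v$ rounded toward zero to a multiple of $\lambda$. Put ${\bf S}=\sum_{t\le M}{\bf v}_t$ and $\widetilde{\bf S}_t=\sum_{i\le t}\langle{\bf v}_i\rangle_\eps$. Let ${\bm\nu}$ be the first $t$ with $|\widetilde{\bf S}_t|>\sqrt M/\eps$, and let ${\bm\nu}=M$ if there is none. Define the extrapolated sum ${\bf S}'=M\widetilde{\bf S}_{\bm\nu}/{\bm\nu}$ and the output
\[
\widehat{\bf S}=\begin{cases}\langle{\bf S}'\rangle_{\eps\sqrt M},&|{\bf S}'|\le M/\eps,\\
\langle M{\bf v}_M\rangle_{\eps\sqrt M},&\text{otherwise.}\end{cases}
\]
Before time ${\bm\nu}$ the machine stores $\widetilde{\bf S}_t$. From then on it stores the rounded value of ${\bf S}'$, or a flag in the second case. This takes at most $4\sqrt M/\eps^2+3\le7\sqrt M/\eps^2$ states.

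The rounding error $\varrho(v)=\langle v\rangle_\eps-v$ is odd and bounded by $\eps$. So $\vartheta\mapsto\E\varrho(\vartheta+{\bf n}_t)$ vanishes at $0$, and its derivative $\E\{{\bf n}_t\varrho(\vartheta+{\bf n}_t)\}$ is bounded by $\eps$. We can therefore write
\[
\langle{\bf v}_t\rangle_\eps={\bf v}_t+\beta_t+\eps{\bf r}_t,\qquad|\beta_t|\le\eps\Theta,
\]
where the ${\bf r}_t$ are independent, centered and bounded by $2$. Let
\[
{\bm\Xi}=1+\max_{1\le t\le M}\frac{|\sum_{i\le t}{\bf n}_i|+|\sum_{i\le t}{\bf r}_i|}{(Mt)^{1/4}}.
\]
The two sums are sub-Gaussian martingales. By Doob's inequality, the maximum over $2^{-l-1}M<t\le2^{-l}M$ has $L^q$ norm at most $c_q2^{-l/4}$, for each $q\ge2$. Summing over $l$ shows that each moment of ${\bm\Xi}$ is bounded by an absolute constant.

Put $\theta=\sqrt M\Theta$. If the threshold is never crossed, then ${\bf S}'=\widetilde{\bf S}_M$ and $|{\bf S}'-{\bf S}|\le\eps\sqrt M(\theta+{\bm\Xi})$. If it is crossed, let ${\bm\lambda}=M/{\bm\nu}\ge1$. Then
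\[
1/\eps<|\widetilde{\bf S}_{\bm\nu}|/\sqrt M\le2\theta/{\bm\lambda}+{\bm\Xi}{\bm\lambda}^{-1/4},
\]
so that ${\bm\lambda}\le\max\{4\eps\theta,(2\eps{\bm\Xi})^4\}\le16\eps{\bm\Xi}^4(1+\theta)$. Comparing the means and the noise terms separately gives $|{\bf S}'-{\bf S}|\le\sqrt M(2\eps\theta+2{\bm\lambda}{\bm\Xi})$. In both cases,
\begin{align*}
|{\bf S}'-{\bf S}|&\le34\,\eps\,{\bm\Xi}^5\sqrt M(1+\theta),\\
|{\bf S}'|&\le35\,{\bm\Xi}^5\sqrt M(1+\theta).
\end{align*}
On the event $|{\bf S}'|>M/\eps$ we also have
\begin{align*}
|M{\bf v}_M-{\bf S}|&\le\eps M\Theta+M(|{\bf n}_M|+{\bm\Xi})\\
&\le\eps M\Theta+\eps|{\bf S}'|(|{\bf n}_M|+{\bm\Xi}).
\end{align*}
The final rounding adds at most $\eps\sqrt M$. Taking $L^4$ norms proves the first bound in \eqref{counter}.

For $\theta\ge1$ the second bound follows from the first. For $\theta<1$, let $\phi(\alpha)$ be the mean of ${\bf d}$ when the inputs are $\alpha\vartheta_t+{\bf n}_t$, $0\le\alpha\le1$. The error ${\bf d}$ is an odd function of the inputs with at most linear growth. Hence $\phi(0)=0$, and differentiating the Gaussian density gives
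\[
|\phi'(\alpha)|=\Big|\E\Big\{{\bf d}\sum_t\vartheta_t{\bf n}_t\Big\}\Big|\le2c\eps\sqrt M\cdot\sqrt M\Theta.
\]
Integrating over $\alpha$ completes the proof.

\section{Proof of Proposition \ref{prop:ach}}\label{app:ach}

Choose $Q'\succ Q$ with $\trace(Q'\Sigma)<D$, and let $X\succ0$ solve $\bar F\T X+X\bar F=-Q'$. By \eqref{lyap},
\begin{align}
\trace\big(X(W+KUK\T)\big)\le\trace(Q'\Sigma).\label{dual}
\end{align}
Below, $c$ denotes constants that do not depend on $\eps$, $M$, $\Delta$ or the frame index $j$. Let ${\bf e}(\tau)={\bf x}(\tau)-{\bf y}(\tau)$, ${\bf e}_j={\bf e}(jh)$ and $\alpha_j=(1+\E|{\bf e}_j|^2)^{1/2}$. Let ${\cal F}_j$ be generated by the source up to time $jh$ and the observation noise before frame $j$.

{\it Errors of the counters.} Within frame $j$ the error ${\bf e}$ solves \eqref{source}. Let ${\bm\chi}_j$ be the supremum of $|{\bf e}(\tau)-{\bf e}_j|$ over the frame. Doob's inequality and $h\le\eps^2$ give, for $q\in\{2,4\}$,
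\begin{align}
\|{\bm\chi}_j\|_q\le c(h\|{\bf e}_j\|_q+\sqrt h)\le c\eps(1+\|{\bf e}_j\|_q).\label{chi}
\end{align}
The inputs of a counter are $\sqrt\Delta\,b_i\T C{\bf e}(t\Delta)+b_i\T{\bf n}_t$. Condition on ${\cal F}_j$ and on the whole path ${\bf x}(\cdot)$. The at most $kJ$ counters of the frame are then independent, and Lemma \ref{lem:counter} applies to each of them with
\[
{\bm\Theta}_j=\sqrt\Delta\|C\|(|{\bf e}_j|+2{\bm\chi}_j/\eps),\qquad\|{\bm\Theta}_j\|_2\le c\sqrt\Delta\,\alpha_j.
\]
Split their total error $\sqrt\Delta\sum b_i{\bf d}$ into its conditional mean $\bar{\bf d}_j$ and the remainder $\tilde{\bf d}_j$. By \eqref{counter} and $M\Delta\le1$,
\begin{align*}
\|\bar{\bf d}_j\|_2&\le c\sqrt\Delta\,J\eps M\|{\bm\Theta}_j\|_2\le c\eps h\alpha_j,\\
\|\tilde{\bf d}_j\|_2^2&\le c\Delta J\eps^2(M+M^2\|{\bm\Theta}_j\|_2^2)\le c\eps^2h\alpha_j^2.
\end{align*}

{\it Error recursion.} Let $U'=J^{-1}\sum_i\lfloor Ju_i\rfloor b_ib_i\T$, so that $0\preceq U-U'\preceq\eps I_m$. If the counters were exact, $\sqrt\Delta\sum b_i\widehat{\bf S}$ would be the sum of three terms: $hU'C{\bf e}_j$, a term of norm at most $ch{\bm\chi}_j$, and an ${\cal N}(0;hU')$ vector independent of ${\cal F}_j$ and the source. Hence \eqref{update} gives
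\[
{\bf e}_{j+1}=(I_p+h\bar F){\bf e}_j+{\bm\omega}_j+{\bm\xi}_j.
\]
Here ${\bm\omega}_j$ collects the process noise of the frame and the contributions of the Gaussian vector and of $\tilde{\bf d}_j$, while ${\bm\xi}_j$ collects the rest. By the bounds above,
\begin{align*}
&\E\{{\bm\omega}_j|{\cal F}_j\}=0,\qquad\|{\bm\xi}_j\|_2\le c\eps h\alpha_j,\\
&\E\{{\bm\omega}_j{\bm\omega}_j\T\}\preceq h(W+KUK\T)+c\eps h\alpha_j^2I_p.
\end{align*}
Let $V_j=\E\{{\bf e}_j\T X{\bf e}_j\}$. Expanding $V_{j+1}$ and using \eqref{dual}, we get
\begin{align}
V_{j+1}\le V_j-h\E\{{\bf e}_j\T Q'{\bf e}_j\}+h\trace(Q'\Sigma)+c\eps h\alpha_j^2.\label{drift}
\end{align}
Since $Q',X\succ0$, for small $\eps$ this implies $V_{j+1}\le(1-h/c)V_j+ch$. Thus $\sup_j\alpha_j\le c$. Summing \eqref{drift} then shows that the upper time average of $\E|L{\bf e}_j|^2$ is at most $\trace(Q'\Sigma)+c\eps$. By \eqref{chi}, a bound of the same form holds for the averages in \eqref{dist} and \eqref{distc}, and $\sup_\tau\E|{\bf e}(\tau)|^2<\infty$. For small $\eps$ the distortion is below $D$.

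{\it Rate and memory.} An integer $l$ is sent with $|l|+2$ bits. By \eqref{counter},
\[
\frac{\E|\widehat{\bf S}|}{\eps\sqrt M}\le\frac c\eps\big(1+\sqrt M\|{\bm\Theta}_j\|_2\big)\le\frac c\eps .
\]
At most $k$ integers are sent per block, so the rate is at most $c_1/M$. The encoder stores at most $k$ counters, which takes at most $(7\sqrt M/\eps^2)^k$ states. If $M=1$ it stores nothing. This completes the proof.

{\it Upper bound in Corollary \ref{cor:filter}.} Let $F$ be stable and $M=\lfloor\eps^2/(J\Delta)\rfloor$. For small $\Delta$ we then have $\eps^2/2\le h\le\eps^2$. We modify the scheme in three ways, with parameters that do not depend on $\Delta$. Write $|v|_X=(v\T Xv)^{1/2}$.

First, after each update, replace $\widehat{\bf x}$ by its nearest point $\pi\widehat{\bf x}$, in the norm $|\cdot|_X$, in a centered ball of that norm. Since $\pi$ is nonexpansive,
\[
|{\bf x}-\pi\widehat{\bf x}|_X\le|{\bf x}-\widehat{\bf x}|_X+|{\bf x}-\pi{\bf x}|_X.
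\]
The covariance of the Gaussian vector ${\bf x}(\tau)$ is bounded. So for a large ball the last term has $L^2$ norm at most $\eps h$ at all times.

Second, round the result to a finite $\eps^3/2$-net of the ball.

Third, clip each integer $\widehat{\bf S}/(\eps\sqrt M)$ to $[-H,H]$. The vectors $\widehat{\bf x}_j$ are now bounded, so $\|{\bf e}_j\|_4$ is bounded. By \eqref{counter} and \eqref{chi}, the integers have fourth moments bounded independently of $H$, $j$ and $\Delta$. For large $H$, clipping therefore changes \eqref{update} by at most $\eps h$ in $L^2$.

Together these changes increase $\sqrt{V_{j+1}}$ by at most $c\eps h$. Hence \eqref{drift} and the distortion bound remain valid. A filter can run the scheme by storing $\widehat{\bf x}_j$, the at most $kJ$ clipped integers of the current frame, and $k$ counters. This takes $O(M^{k/2})=O(\Delta^{-k/2})$ states.

\end{document}
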